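# Small Gaussian Noise Can Be Removed Exactly from Some Chaotic Maps in Dimension Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a stationary signal $X_n$ from the two-sided series $Y_n=X_n+\sigma e_n$, where the $e_n$ are independent standard Gaussian vectors. We prove that (1) a bounded signal can be recovered exactly for small $\sigma$ if and only if the conditional entropy of its self-joinings is at most a constant times their mean square discrepancy; and (2) there is a nonempty $C^5$-open set of mixing, volume-preserving diffeomorphisms of the three-torus for which the orbit of a random point, observed through a smooth embedding, can be recovered exactly for small $\sigma$ *if and only if* the middle Lyapunov exponent $\chi$ is zero. Throughout this set the optimal mean square error is at most $8\sigma^2|\chi|$ for small $\sigma$. The set contains explicit analytic maps with positive entropy and $\chi=0$. In lower dimensions, no ergodic SRB measure of positive entropy for a $C^2$ diffeomorphism permits exact recovery.

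## 1. Introduction

Lalley [10] discovered a dichotomy in the problem of separating a chaotic orbit from observational noise. For an Axiom A diffeomorphism with a Gibbs state, small bounded noise can be removed, but Gaussian noise cannot, however small its variance. The obstruction is the presence of *homoclinic pairs*, distinct orbits that converge to each other in both directions of time. Lalley and Nobel [11] extended the negative result to all systems admitting a homoclinic coupling. Signals of zero entropy, by contrast, can be separated from independent noise (Furstenberg [8]; see also McGoff and Nobel [14]). Stationary coding produces recoverable signals of positive entropy [9], but these are designed codes, not typical orbits of a smooth system.

This leaves a basic question. Is the failure found in [10] a consequence of smooth chaos itself, and if not, what decides whether Gaussian noise can be removed? We show that it is not, already in dimension three. For a large integer $N$, let

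$$F_N(x_1,x_2,x_3)=\big(Nx_1-x_2+(N-1)s,\ \ x_1+s,\ \ x_3-2s\big),\qquad s=\frac{\sin 2\pi(x_1+x_2+x_3)}{4\pi}. \tag{1}$$

This map of $\mathbb T^3=\mathbb R^3/\mathbb Z^3$ preserves volume, is mixing, and has positive entropy. Nevertheless, below a critical noise level its orbit is almost surely determined by the noisy observations. Our main result is that among all smooth volume-preserving maps near $F_N$, small Gaussian noise can be removed precisely when the middle Lyapunov exponent $\chi$ vanishes. This includes every nearby map with a time-reversal symmetry.

The mechanism is as follows. A false orbit that leaves the true one and then returns retains a small displacement in the center direction. After $n$ more steps the displacement has been multiplied by about $e^{S_n}$, where $S_n$ resembles a random walk with drift $\chi$. If $\chi=0$, the fluctuations of $S_n$ eventually make the displacement visible. The false orbit may try to cancel it by a second excursion, then a third, and so on. We show that the ways of doing this grow only exponentially in the *number* of excursions, regardless of the times between them. That is few enough to be ruled out when the noise is small. Thus an exponent that fluctuates about zero, a known obstruction to shadowing [5], is here what makes noise removal possible.

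The statistical half of the argument is a necessary and sufficient condition for recovery that applies to every bounded stationary signal. It is an ergodic counterpart of Verdú's capacity per unit cost [19], and its proof uses an information inequality of the kind found in [16]. Conditions for recovery from prescribed sets of sequences were given by Lev, Peled and Peres [13], and joinings were used for dynamical inference in [14].

On the dynamical side, our maps are relatives of those of Shub and Wilkinson [17] and Berger and Carrasco [3]. Lemma 3 is a quantitative non-integrability estimate in the spirit of [7, 18]. The use of a small power of the distance between two orbits in Lemma 4 goes back to work on stochastic flows [2].

Our results concern what the data determine when the map is known. We do not give an efficient algorithm, and we make no claim about partially hyperbolic maps outside the class described in section 3.3.

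## 2. Background: Recovery, Joinings, and Partial Hyperbolicity

**2.1. Signals and Observations.** Let $X=\{X_n\}_{n\in\mathbb Z}$ be a bounded stationary sequence in $\mathbb R^\ell$. Let $Y_n=X_n+\sigma e_n$, where $\sigma>0$ and the $e_n$ are standard Gaussian vectors, independent of each other and of $X$. Put

$$\mathcal E(\sigma)=E\,|X_0-E(X_0\mid Y)|^2 .$$

We call $X$ *recoverable* at level $\sigma$ if $\mathcal E(\sigma)=0$. In that case the sliding-window estimates $E(X_n\mid Y_{n-k},\dots,Y_{n+k})$ converge to $X_n$ in $L^2$ as $k\to\infty$. Since $\mathcal E$ is nondecreasing, there is a *critical level* $\sigma_c\in[0,\infty]$ with $\mathcal E=0$ below it and $\mathcal E>0$ above it.

A diffeomorphism $F$ of a compact manifold with an invariant probability measure $\mu$ generates signals $X_n=f(F^nx)$, where $x$ has law $\mu$. We call $f$ *faithful* if $x\mapsto(f(x),f(Fx),\dots,f(F^kx))$ is bi-Lipschitz for some $k\ge0$. Every smooth embedding is faithful, as is every scalar function whose delay-coordinate map is an embedding.

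**2.2. Self-Joinings.** A *self-joining* of $X$ is a jointly stationary pair $(X,X')$ in which $X'$ has the law of $X$. Its *discrepancy* and *conditional entropy* are

$$D=E|X_0-X_0'|^2,\qquad h(X'\mid X)=\sup\ \lim_{n\to\infty}\frac1nH\big([X_1'],\dots,[X_n']\ \big|\ X\big).$$

The supremum is over all quantizers, that is, Borel maps $[\,\cdot\,]$ of $\mathbb R^\ell$ with finite range. If $X$ has finite Kolmogorov–Sinai entropy, then $h(X'\mid X)=h(X,X')-h(X)$.

**2.3. Partial Hyperbolicity.** We call a diffeomorphism of $\mathbb T^3$ *partially hyperbolic* if it has a dominated invariant splitting into line bundles $E^u\oplus E^c\oplus E^s$, with $E^u$ uniformly expanded and $E^s$ uniformly contracted. Suppose it is $C^2$ and preserves volume $\mu$. We use three known facts.

* If any two points can be joined by a chain of stable and unstable arcs (*accessibility*), then $\mu$ has the Kolmogorov property, and in particular is mixing [4, 15].
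* If accessibility fails, then the two foliations are *jointly integrable* at some point $x$. This means that for all $x'\in W^s_{loc}(x)$ and $y\in W^u_{loc}(x)$ close to $x$, the arcs $W^s_{loc}(y)$ and $W^u_{loc}(x')$ meet [6, 15].
* If $\mu$ is ergodic, with Lyapunov exponents $\chi^u>\chi>\chi^s$, then Pesin's formula gives $h(\mu)=\chi^u+\chi^+$, where $\chi^+=\max(\chi,0)$ [1].

**2.4. Example: Sheared Toral Automorphisms.** For $N\ge3$ let $L_N(x_1,x_2,x_3)=(Nx_1-x_2,\,x_1,\,x_3)$, and define $M>1$ by $M+M^{-1}=N$. We work in the coordinates $(\xi,\theta,\zeta)$ given by

$$x_1=\frac{M\xi+\zeta}{M+1},\qquad x_2=\frac{\xi+M\zeta}{M+1},\qquad x_3=\theta .$$

In these coordinates $L_N=\operatorname{diag}(M,1,M^{-1})$. We use their Euclidean metric, in which nonzero lattice vectors have length at least 1, and write $d$ for the distance on the torus.

We study the maps $F=L_N\circ H$, where $H$ is a $C^\infty$ volume-preserving diffeomorphism of $\mathbb T^3$. Maps and their lifts to $\mathbb R^3$ are denoted by the same letter. The map (1) is $L_N\circ H_0$, where in the new coordinates

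$$H_t(x)=x+s(x)\,(1+t,\,-2,\,1-t),\qquad s=\frac{\sin2\pi(\xi+\theta+\zeta)}{4\pi}. \tag{2}$$

The entries of the vector sum to zero, so $s\circ H_t=s$ and $H_t$ is a volume-preserving shear.

Write $\perp$ for the pair $(\theta,\zeta)$. The action of $H$ transverse to the $\xi$-direction is described by the $2\times2$ matrix and the function

$$B_H=(b_{ij})=\partial_\perp H^\perp-\frac{\partial_\xi H^\perp\,\partial_\perp H^\xi}{\partial_\xi H^\xi},\qquad T=-\frac{b_{12}}{b_{11}} .$$

Note that $|\det B_H|=1/|\partial_\xi H^\xi|$. For large $N$, the entry $b_{11}$ approximates the center multiplier of $F$, and $T$ approximates the slope of its stable direction.

## 3. Signal Extraction

**3.1. General Signals.** Let $K\in[0,\infty]$ be the supremum of $h(X'\mid X)/D$ over all self-joinings with $D>0$, with $K=0$ if there are none.

**Theorem 1.** *Every bounded stationary signal satisfies*

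$$\frac1{8K}\le\sigma_c^2\le\frac1{2K}.$$

*In particular, it is recoverable at some positive noise level if and only if $K<\infty$.*

The independent self-joining shows that $K>0$ whenever $X$ has positive entropy. Such signals therefore have $\sigma_c<\infty$.

**3.2. Nonzero Exponents.** An *SRB measure* is an invariant measure of positive entropy whose conditional measures on unstable manifolds are absolutely continuous. The next theorem is Lalley's argument [10] with Pesin theory in place of Markov partitions. We include it to delimit the main result.

**Theorem 2.** *Let $\mu$ be an ergodic SRB measure without zero Lyapunov exponents for a $C^2$ diffeomorphism of a compact manifold, and let $f$ be faithful. Then $\mathcal E(\sigma)>0$ for all $\sigma>0$.*

Positive entropy forces one positive and one negative exponent, by Ruelle's inequality. So recovery for an ergodic SRB measure requires dimension at least three and at least one zero exponent. The next result shows that both bounds are attained.

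**3.3. One Vanishing Exponent.** Put $a=1/10$, and fix a constant $C_0\ge1$.

**Hypothesis 1.** *The following hold everywhere.*

(i) *The derivatives of $H$ of orders $1$ to $5$ are bounded by $C_0$, and both $\partial_\xi H^\xi$ and $|b_{11}|$ are at least $1/C_0$.*

(ii) $|\partial_\xi^2T|+|\partial_\xi^3T|\ge1/C_0$.

(iii) *The average of $|b_{11}|^a$ over any segment parallel to the $\xi$-axis, of length at least $C_0$, is at least $1+1/C_0$.*

Condition (ii) prevents neighboring unstable leaves from being aligned along the stable direction. Condition (iii) allows $\log|b_{11}|$ to have mean zero, provided that it fluctuates.

**Theorem 3.** *There is $N_0=N_0(C_0)$ such that the following holds whenever $N\ge N_0$ and $H$ satisfies Hypothesis 1. The map $F=L_N\circ H$ is partially hyperbolic, and volume is mixing and has positive entropy. Let $\chi$ be its middle Lyapunov exponent. For each faithful $f$ there is $\sigma_0=\sigma_0(F,f)>0$ such that the signal $f(F^nx)$, with $x$ uniformly distributed, satisfies*

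$$\mathcal E(\sigma)\le8\sigma^2|\chi|\qquad\text{for }0<\sigma\le\sigma_0. \tag{3}$$

*If $\chi=0$ then $0<\sigma_c<\infty$. If $\chi\ne0$ then $\sigma_c=0$.*

Call $F$ *reversible* if it is conjugate to $F^{-1}$ by a volume-preserving diffeomorphism.

**Corollary 1.** *For all large $N$, the map $F_N$ has a $C^5$-neighborhood $\mathcal U$, among $C^\infty$ volume-preserving diffeomorphisms, on which Theorem 3 applies and $\chi$ takes both signs. Every reversible map in $\mathcal U$ has $\chi=0$, and $F_N$ is reversible.*

The exponent $\chi$ is continuous on $\mathcal U$, being the integral of the logarithmic derivative along $E^c$. Hence every path in $\mathcal U$ from $\chi<0$ to $\chi>0$ passes through a map from whose orbits small Gaussian noise can be removed exactly.

*Proof of Corollary 1.* Put $\omega=2\pi(\xi+\theta+\zeta)$ and $c=\frac12\cos\omega$. For the shear (2),

$$\partial_\xi H_t^\xi=1+(1+t)c,\qquad b_{11}=\frac{1-(1-t)c}{1+(1+t)c}.$$

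Take $t=0$. Condition (i) is clear. We have $T=4/(2-\cos\omega)-2$, so

$$\frac{d^2T}{d\omega^2}=\frac{4(2-2\cos\omega-\cos^2\omega)}{(2-\cos\omega)^3}.$$

This function has only simple zeros, which gives (ii). A shift by half a period replaces $b_{11}$ by its reciprocal. So the mean of $b_{11}^a$ over a period equals that of $\cosh(a\log b_{11})$, which exceeds 1. This gives (iii).

These formulas do not involve $N$. Thus Hypothesis 1 holds, with one constant $C_0$, on a $C^5$-ball about $H_0$ whose radius is independent of $N$. Let $\mathcal U$ consist of the corresponding maps $L_N\circ H$.

Lemma 2(c) below gives $\chi=\int\log|b_{11}|\,d\mu+O(1/M)$. The function $u\mapsto\int\log(1+uc)\,d\mu$ is even and strictly concave on $(-2,2)$. So for fixed small $t\neq0$ and large $N$, the exponent $\chi$ of $L_N\circ H_t$ has the sign of $t$.

A reversible map has a symmetric Lyapunov spectrum, so $\chi=0$. Finally, $R(x_1,x_2,x_3)=(x_2,x_1,x_3+\frac12)$ conjugates $L_N$ to $L_N^{-1}$ and $H_0$ to $H_0^{-1}$. Therefore $L_N\circ R$ conjugates $F_N$ to $F_N^{-1}$. $\square$

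Theorems 1 and 2 are proved in sections 4 and 5. Section 6 contains the main estimates for Theorem 3, whose proof is completed in section 7. The underlying calculus is collected in the Appendix.

## 4. Proof of Theorem 1

**Lemma 1.** *For every $\sigma>0$ there is a self-joining with $D=2\mathcal E(\sigma)$ and $h(X'\mid X)\ge D/(8\sigma^2)$.*

*Proof.* Given $Y$, draw $X'$ from the conditional law of $X$, independently of $X$. The triple $(X,X',Y)$ is stationary, and $D=2\mathcal E(\sigma)$. Expanding the identity $E|Y_0-X_0'|^2=E|Y_0-X_0|^2$ gives

$$E\langle e_0,X_0'-X_0\rangle=D/(2\sigma). \tag{4}$$

Fix a quantizer, and let $U=([X_1'],\dots,[X_n'])$ have conditional law $p(\cdot\mid X)$ given $X$. For each possible value $u$ of $U$ put

$$R_u=\exp\sum_{j=1}^n\left(\frac{\langle e_j,u_j-X_j\rangle}{2\sigma}-\frac{|u_j-X_j|^2}{8\sigma^2}\right).$$

Since $E(R_u\mid X)=1$, we have

$$E\big[p(U\mid X)R_U\big]\le E\sum_up(u\mid X)R_u=1.$$

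Jensen's inequality gives $E\log R_U\le H(U\mid X)$. Divide by $n$, let $n\to\infty$, and then refine the quantizer. By (4), we obtain $h(X'\mid X)\ge D/(4\sigma^2)-D/(8\sigma^2)$. $\square$

*Proof of Theorem 1.* If $\mathcal E(\sigma)>0$, Lemma 1 gives $K\ge1/(8\sigma^2)$. This is the lower bound on $\sigma_c$.

Now suppose $\mathcal E(\sigma)=0$. Let $(X,X')$ be any self-joining, and put $Y'=X'+\sigma e$ with $e$ independent of the pair. Then $X_0'$ is a function of $Y'$. Given a quantizer and $\varepsilon>0$, there is therefore a $k$ with $H([X_0']\mid Y'_{-k},\dots,Y'_k)<\varepsilon$. With $U$ as above and $W=(Y'_{1-k},\dots,Y'_{n+k})$,

$$H(U\mid X)\le n\varepsilon+I(X';W\mid X)\le n\varepsilon+(n+2k)\frac{D}{2\sigma^2}.$$

The last step bounds the mutual information by the mean relative entropy of the Gaussian law centered at $X'$ with respect to the one centered at $X$. Hence $h(X'\mid X)\le D/(2\sigma^2)$, and so $K\le1/(2\sigma^2)$. $\square$

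## 5. Proof of Theorem 2

Suppose $\mathcal E(\sigma)=0$. By faithfulness, there is a measurable function of $Y$ that returns $x$ almost surely, for every $x$ in a set $G$ of full measure. If $\sum_n d(F^nx,F^nx')^2<\infty$, then the laws of $Y$ given $x$ and given $x'$ are equivalent, by Kakutani's theorem. So it suffices to find two distinct points of $G$ on the same stable manifold and the same unstable manifold.

Pesin theory [1] provides a compact set $P$ of positive measure with the following properties.

* Its points have local stable and unstable disks whose forward and backward images, respectively, shrink at a uniform exponential rate.
* Each of these stable disks crosses each of these unstable disks exactly once.
* Sliding along the stable disks, from one unstable disk to another, takes sets of positive leaf volume to sets of positive leaf volume.

The unstable conditionals of $\mu$ are equivalent to leaf volume [12, Part I, §6.1]. Hence the set $P'$ of $x\in P$ for which $W^u_{loc}(x)\cap P$ has positive leaf volume has full measure in $P$. Moreover, we can choose $x\in P'$ so that almost every point of every $W^u(F^nx)$ lies in $G$ and visits $P'$ with frequency $\mu(P)$.

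For infinitely many $n$, the set $W^u_{loc}(x)\cap F^{-n}P'$ then has volume bounded below. It thus contains points $y_1,y_2$ whose distance is bounded below. For large such $n$ the disks $W_i=W^u_{loc}(F^ny_i)$ are disjoint, since their $n$th preimages are exponentially small. Both lie in $W^u(F^nx)$. Sliding $W_1\cap P\cap G$ into $W_2$ gives a set of positive volume, which must meet $G$. This produces the required pair. $\square$

## 6. Pairs of Unstable Leaves

From now on $F=L_N\circ H$ satisfies Hypothesis 1, and $N$ is large in terms of $C_0$. Constants $C$, and those implied by $O(\cdot)$, depend only on $C_0$ and may change from line to line. Constants $C(\eta)$ may also depend on $\eta$ and $M$.

The unstable leaves in $\mathbb R^3$ will be graphs over the $\xi$-axis, and lengths along them are always measured in $\xi$. Fix two distinct leaves. For $x$ on the first, let $\xi_n$ be the $\xi$-coordinate of $F^nx$. Let $w_n=(w_n^\theta,w_n^\zeta)\neq0$ be the vector, with zero $\xi$-component, from $F^nx$ to the $n$th image of the second leaf. Put

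$$q_n=w_n^\theta/w_n^\zeta,\qquad r_n=1/q_n .$$

Primes on quantities with index $n$ denote derivatives with respect to $\xi_n$. The following lemma is proved in the Appendix.

**Lemma 2.** *There are $Q\ge4$ and $\varepsilon_0>0$, depending only on $C_0$, with the following properties.*

(a) *$F$ is partially hyperbolic, and $E^s$ contracts at asymptotic rate at most $C/M$. Each unstable leaf is the graph of a function $g:\mathbb R\to\mathbb R^2$ whose first five derivatives are bounded by $C/M$. The expansion $J=d\xi_1/d\xi_0$ lies in $[M/C,CM]$, and $\log J$ is $C$-Lipschitz along leaves.*

(b) *$w_{n+1}=\operatorname{diag}(1,M^{-1})B_nw_n$, where the matrix $B_n=(\beta_{ij})$ and its first four derivatives are bounded by $C$. Wherever $|w_n|\le\varepsilon_0$, we have*

$$B_n=B_H(F^nx)+O(|w_n|+1/M),\qquad |\beta_{11}|,\ |\det B_n|\ge1/C,$$

*and $T_n=-\beta_{12}/\beta_{11}$ satisfies $|T_n|\le Q/2$ and $|T_n''|+|T_n'''|\ge1/C$.*

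(c) *There is a continuous function $\varphi=\log|b_{11}|+O(1/M)$, $C$-Lipschitz along leaves, whose sums $S_n=\sum_{j<n}\varphi\circ F^j$ give the logarithmic growth along $E^c$ up to a bounded error. If $|r_m|\le1/Q$ and $|w_j|\le\varepsilon_0$ for $m\le j\le n$, then*

$$\Big|\log\frac{|w_n|}{|w_m|}-(S_n-S_m)\Big|\le C+C\sum_{m\le j<n}|w_j| .$$

We record some immediate consequences. Write $J_n=d\xi_n/d\xi_0$. By (a) and (c), $\log J_n$ and $S_n$ vary by $O(l/M)$ on any arc whose $n$th image has length $l$. We refer to this as *bounded distortion*. By (b), if $|w_n|\le\varepsilon_0$ then

$$\frac{|w_n|}{CM}\le|w_{n+1}|\le C|w_n|,\qquad |w_{n+1}'|\le\frac CM\big(|w_n|+|w_n'|\big). \tag{5}$$

If also $|r_n|\le1/Q$, then $|\beta_{11}+\beta_{12}r_n|\ge|\beta_{11}|/2$, so that

$$|r_{n+1}|\le C/M,\qquad |w_{n+1}|\ge|w_n|/C. \tag{6}$$

In the rest of this section $\gamma$ is an arc of the first leaf, of length between $\eta$ and $1$, on which $|w_0|\ge\eta>0$. The symbols $P$ and $E$ refer to normalized length on $\gamma$.

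**6.1. Leaving the Stable Direction.** The first estimate says that the separation seldom stays outside the cone $|r|\le1/Q$ for long.

**Lemma 3.** *If $|w_0|\le\varepsilon_0/2$ on $\gamma$, then*

$$P\{|q_j|<Q\text{ for }0\le j\le n\}\le C(\eta)\,(CM^{-1/3})^n .$$

*Proof.* Let $\Omega_n$ be the open set of points of the leaf, at $\xi$-distance less than $\eta2^{-n}$ from $\gamma$, at which $|q_j|<Q$ for $0\le j\le n$. On $\Omega_0$ we have $\eta/2\le|w_0|\le\varepsilon_0$.

*Step 1: slopes and their derivatives.* On $\Omega_n$, for $j<n$,

$$|w_{j+1}|\le(1+Q)|w_{j+1}^\zeta|\le C|w_j|/M.$$

So $|w_j|\le\varepsilon_0$ for all $j\le n$. Since $w_{j+1}^\theta=\beta_{11}(q_j-T_j)w_j^\zeta$, it also follows that

$$|q_j-T_j|\le C/M\qquad\text{on }\Omega_n,\ j<n. \tag{7}$$

We have $q_{j+1}=M\Psi(\xi_j,q_j)$, where

$$\Psi(\xi,q)=\frac{\beta_{11}q+\beta_{12}}{\beta_{21}q+\beta_{22}}.$$

At $q=T_j$ the denominator equals $\det B_j/\beta_{11}$. Thus, where (7) holds, $\Psi$ has bounded first and second derivatives, and $|\Psi_q|\ge1/C$.

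Put $p_j=(1+q_j'^2)^{1/2}$ and $\kappa_j=|q_j''|/p_j^2$. The chain rule gives $q_{j+1}'=(M/J)(\Psi_\xi+\Psi_qq_j')$. Consequently

$$p_{j+1}\ge p_j/C,\qquad |q_{j+1}''|\le\frac CM\big(p_j^2+|q_j''|\big),\qquad \kappa_{j+1}\le\frac CM(1+\kappa_j).$$

So the element of length $ds_j=p_j\,d\xi_j$ on the graph of $q_j$ grows by a factor of at least $M/C$ at each step. Also $\kappa_0\le C(\eta)$, so $\kappa_n\le C/M$ on $\Omega_n$ once $n\ge n_0(\eta)$. Increase $n_0$ so that $(C/M)^n\le\eta2^{-n-2}$ for these $n$.

*Step 2: an interval around each point.* Let $n\ge n_0$ and $x\in\Omega_{n+1}$. Move from $x$ along the leaf in either direction. As long as we stay in $\Omega_n$ and cover $s_n$-length at most 1, each $q_j$ with $j\le n$ changes by at most 1. By (7) at $x$, this gives $|q_j|\le Q/2+C/M+1<Q$. Meanwhile $\xi_0$ changes by at most $\eta2^{-n-2}$. We therefore cannot reach the boundary of $\Omega_n$. So $\Omega_n$ contains an open interval $I$ that extends $s_n$-length 1 on each side of $x$.

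On $I$ we have $|d\log p_n|\le\kappa_n\,ds_n$. Hence $p_n$ stays within a factor 2 of $p=p_n(x)$, and $F^nI$ has length comparable to $1/p$.

*Step 3: the fraction that survives.* Points of $I\cap\Omega_{n+1}$ satisfy $|q_n-T_n|\le C/M$. If $p$ exceeds a suitable constant, then $|(q_n-T_n)'|\ge p/4$ on $I$. These points then occupy $\xi_n$-length at most $C/(Mp)$.

Otherwise $|q_n''|\le C/M$ on $I$, so $q_n$ is within $C/M$ of an affine function. By Lemma 2(b), we can divide $F^nI$ into at most $C$ intervals, on each of which $|T_n''|\ge1/C$ throughout or $|T_n'''|\ge1/C$ throughout. Recall the sublevel estimate: if $|u^{(k)}|\ge b$ on an interval, then $\{|u|\le\varepsilon\}$ has length at most $C_k(\varepsilon/b)^{1/k}$. Applied to $T_n$ minus the affine function, it bounds the surviving length by $CM^{-1/3}$.

In both cases, bounded distortion gives $|I\cap\Omega_{n+1}|\le CM^{-1/3}|I|$. Any compact subset of $\Omega_{n+1}$ is covered by finitely many such intervals, with no point in more than two. Thus $|\Omega_{n+1}|\le CM^{-1/3}|\Omega_n|$ for $n\ge n_0$, and the lemma follows. $\square$

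**6.2. Escape in the Center Direction.** The next estimate is the key to the theorem. It sums over *all* times for which two orbits might stay close, and the sum is finite.

**Lemma 4.** *There is $\delta>0$, depending only on $C_0$, such that*

$$\sum_{n=0}^\infty E\big[e^{aS_n};\ |w_j|\le\delta\text{ for }0\le j\le n\big]\le C(\eta). \tag{8}$$

*Proof.* Define increasing partitions $\mathcal P_n$ of $\gamma$, starting from $\mathcal P_0=\{\gamma\}$. To obtain $\mathcal P_n$, take each atom of $\mathcal P_{n-1}$ whose $n$th image has length at least $C_0$, and cut it into intervals whose $n$th images have length in $[C_0,2C_0]$. For $n\ge n_0(\eta)$, all atoms have images of such lengths.

On each atom of $\mathcal P_n$, let $u_n$ be the infimum of $|w_n|$ and $A_n$ the supremum of $|w_n'|$. Let $\tau$ be the first $n$ with $u_n>\delta$. The event in (8) implies $n<\tau$, and we may assume $\tau>0$. For $n<\tau$ we have $|w_n|\le\delta+C/M\le\varepsilon_0/2$ on the whole atom.

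Put $t_n=A_n/|w_n|$. For $n<\tau$, (5) gives $A_{n+1}\le C(|w_n|+A_n)/M$. Using (5) and (6), we get

$$t_{n+1}\le C(1+t_n),\qquad\text{and}\qquad t_{n+1}\le\frac CM(1+t_n)\quad\text{if }|r_n|\le1/Q. \tag{9}$$

Call an atom of $\mathcal P_n$ *settled* if $n\ge n_0$ and it contains a point at which $|r_n|\le M^{-1/2}$ and $t_n\le M^{-1/2}$. On a settled atom the vector $w_n$ is constant up to a relative error $O(M^{-1/2})$. So at each of its points $r_n$ and $t_n$ are $O(M^{-1/2})$, and $u_n=|w_n|(1+O(M^{-1/2}))$. By (6) and (9), if $n<\tau$ then all atoms of $\mathcal P_{n+1}$ inside it are settled too.

Let $\rho$ be the first time at which the atom is settled, or $\tau$ if that is smaller. Both $\rho$ and $\tau$ are stopping times for $\{\mathcal P_n\}$.

*Step 1: before time $\rho$.* Suppose that $|q_j|\ge Q$ for some $j\le n$, and that $\tau>2n+n_1$, where $n_1\ge n_0$ will be chosen. By (6), $|r_i|\le C/M$ for $j<i\le2n+n_1$. Since $t_0\le1/\eta$, (9) gives

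$$t_{2n+n_1}\le C/M+(C/M)^{n+n_1}C^n(1+1/\eta).$$

For a suitable $n_1=n_1(\eta)$ this is at most $M^{-1/2}$, so $\rho\le2n+n_1$. Lemma 3 therefore yields

$$P\{\rho>2n+n_1\}\le C(\eta)(CM^{-1/3})^n.$$

As $M$ is large, this implies $P\{\rho\ge n\}\le C(\eta)M^{-n/7}$. Since $a<1/7$, for any fixed $C$ and all large $M$ we have

$$E\,(CM)^{a\rho}\le C(\eta). \tag{10}$$

Because $e^{S_n}\le C^n$, this bounds the contribution to (8) of the times $n<\rho$. Also, by (5),

$$e^{aS_\rho}u_\rho^{-a}\le\eta^{-a}(CM)^{a\rho}. \tag{11}$$

*Step 2: a supermartingale.* For $\rho\le n<\tau$, Lemma 2(b) shows that

$$u_{n+1}/u_n=|b_{11}(F^nx)|\,\big(1+O(\delta+M^{-1/2})\big).$$

Given $\mathcal P_n$, the law of $\xi_n$ is uniform on an interval of length in $[C_0,2C_0]$, up to a factor $1+O(1/M)$. The corresponding arc lies within $O(1/M)$ of a segment parallel to the $\xi$-axis. Put $c=1/(4C_0)$. For small $\delta$ and large $M$, Hypothesis 1(iii) gives

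$$E(u_{n+1}^a\mid\mathcal P_n)\ge(1+2c)u_n^a .$$

Moreover $u_{n+1}\le C_1u_n$, with $C_1\ge1$ depending only on $C_0$.

On $\{\rho<\tau\}$, the variables $v_n=(u_n/(C_1\delta))^a$ therefore lie in $[0,1]$ for $\rho\le n\le\tau$. For $\rho\le n<\tau$ they satisfy

$$E(2-v_{n+1}\mid\mathcal P_n)\le2-v_n-2cv_n\le(2-v_n)e^{-cv_n}.$$

Thus $(2-v_n)\exp\big(c\sum_{\rho\le j<n}v_j\big)$, started at $\rho$ and stopped at $\tau$, is a positive supermartingale. With $W=\sum_{\rho\le j<\tau}v_j$, we conclude that

$$E(e^{cW}\mid\mathcal P_\rho)\le2. \tag{12}$$

*Step 3: after time $\rho$.* For $\rho\le j<\tau$ we have $|w_j|\le2u_j\le2C_1\delta v_j$. By Lemma 2(c), for $\rho\le n<\tau$,

$$e^{aS_n}\le Ce^{aS_\rho}u_\rho^{-a}\,v_n\,e^{C\delta W}.$$

Choose $\delta$ so that $C\delta\le c/2$. Summing over $n$ gives

$$\sum_{\rho\le n<\tau}e^{aS_n}\le Ce^{aS_\rho}u_\rho^{-a}\,We^{cW/2}\le Ce^{aS_\rho}u_\rho^{-a}e^{cW}.$$

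By (10), (11) and (12), the expectation of this sum is at most $C(\eta)$. $\square$

## 7. Proof of Theorem 3

There are three steps. We prove that volume is mixing, use Lemma 4 to count pairs of orbits with a given number of excursions, and convert the count into an entropy bound for self-joinings.

**Lemma 5.** *$F$ is accessible, and hence volume is mixing.*

*Proof.* Otherwise the foliations are jointly integrable at some point (section 2.3). There are then an arc $\gamma$ and a distinct, arbitrarily close leaf that meets the local stable manifold of every point of $\gamma$. On $\gamma$ we have $|w_n|\le\varepsilon_0/2$ for all $n$, and $w_n$ decays at exponential rate at most $C/M$. By (6), such fast decay is impossible if $|r_j|\le1/Q$ for some $j$. So $|q_j|<Q$ on all of $\gamma$ for every $j$, contradicting Lemma 3. $\square$

It follows that $\chi^u=\int\log J\,d\mu>0$, that $\chi=\int\varphi\,d\mu$, and that $h(\mu)>0$.

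**7.1. Counting Excursions.** From here on $F$ is fixed, and the constants $K_0,K_1,\dots$ may depend on it.

Decreasing $\delta$ preserves (8). Take it so small that $F$ maps any two points of $\mathbb R^3$ within distance $\delta$ to points within distance $1/4$. Then two orbits that stay within $\delta$ on the torus have lifts that do the same. For such a pair $(x,x')$, define $w_n$ using the leaves through these lifts. Note that $|w_n|\le2d(F^nx,F^nx')$.

Call a time $n$ *separated* for $(x,x')$ if $d(F^nx,F^nx')>\delta/4$. Suppose that time $-1$ is separated and time $0$ is not. Pass from $x$ to $x'$ first along $w_0$ and then along the leaf of $x'$. Applying $F^{-1}$ to this path gives

$$\delta/4<CM|w_0|+C\delta/M .$$

Hence there is $\eta\in(0,\delta/32)$, independent of the pair, such that

$$|w_0|\ge4\eta\quad\text{whenever time $-1$ is separated and time $0$ is not.} \tag{13}$$

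Let $G_1=G_1^+$ be the set of all pairs. For $L\ge2$, define

$$G_L=\{|w_0|\ge4\eta,\ \ d(F^jx,F^jx')\le\delta/4\text{ for }0\le j\le L-2\}.$$

Define $G_L^+$ in the same way, with $2\eta$ and $\delta/2$ in place of $4\eta$ and $\delta/4$. For $\mathbf L=(L_1,\dots,L_k)$, let $G(\mathbf L)$ be the set of pairs whose image at time $L_1+\dots+L_{i-1}$ lies in $G_{L_i}$ for each $i$. Write $|\mathbf L|=\sum_iL_i$.

Call an unstable arc *short* if its length is in $[\eta,2\eta]$. Put

$$Z_k=\sup_{\gamma,\gamma'\text{ short}}\ \sum_{\mathbf L\in\mathbb N^k}\ \iint_{(\gamma\times\gamma')\cap G(\mathbf L)}e^{aS_{|\mathbf L|}(x)}J_{|\mathbf L|}(x')\,d\xi\,d\xi' .$$

**Lemma 6.** *There is $K_0\ge2$ such that $Z_k\le K_0^k$ for all $k$.*

*Proof.* We first show that, for all short arcs,

$$\sum_{L\ge1}\iint_{(\gamma\times\gamma')\cap G_L^+}e^{aS_L(x)}J_L(x')\,d\xi\,d\xi'\le K_1. \tag{14}$$

The term $L=1$ is bounded. If any other term is nonzero, the arcs have nearby lifts, and $|w_0|\ge\eta$ throughout $\gamma$. Fix $x$ and $L\ge2$. The points $x'$ with $(x,x')\in G_L^+$ have their images $F^{L-2}x'$ in an arc of length at most $\delta$. So the integral of $J_L$ over them is at most $(CM)^2\delta$. There are no such points unless $|w_j|\le\delta$ at $x$ for $j\le L-2$. Since $S_L\le S_{L-2}+C$, Lemma 4 gives (14).

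Now fix $L_1=L$, and cut $F^L\gamma$ and $F^L\gamma'$ into short arcs. Let $\alpha\times\alpha'\subset\gamma\times\gamma'$ be the preimage of a product of two of them, and suppose it meets $G_L$. The images of $\alpha$ and $\alpha'$ up to time $L$ have diameter at most $4\eta$, and $|w_0'|\le C/M$. Hence $\alpha\times\alpha'\subset G_L^+$.

Let $m=\sup_\alpha e^{aS_L}/J_L$. Changing variables by $F^L\times F^L$ shows that $\alpha\times\alpha'$ contributes at most $mZ_{k-1}$ to the sum over $(L_2,\dots,L_k)$. On the other hand, bounded distortion gives

$$\iint_{\alpha\times\alpha'}e^{aS_L(x)}J_L(x')\,d\xi\,d\xi'\ge\eta^2m/C .$$

Summing over the products $\alpha\times\alpha'$ and over $L$, and using (14), we get $Z_k\le C\eta^{-2}K_1Z_{k-1}$. Finally $Z_0\le1$. $\square$

**7.2. The Entropy of Self-Joinings.**

**Proposition 1.** *There is $K_2<\infty$ such that every $F\times F$-invariant probability measure $\nu$ with both marginals equal to $\mu$ satisfies*

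$$h(\nu)-h(\mu)\le|\chi|+K_2\int d(x,x')^2\,d\nu .$$

*Proof.* Both sides respect the ergodic decomposition, and the components of $\nu$ have marginals $\mu$ by Lemma 5. So assume that $\nu$ is ergodic. Its exponents are $\chi^u,\chi,\chi^s$, each of multiplicity two. The strong unstable leaves of $F\times F$ are products of unstable leaves of $F$.

Let $\nu_z$ be the conditional measures for a measurable partition subordinate to these leaves. Let $V(z,n,r)$ be the set of points in the leaf of $z$ whose $n$th image is within $r$ of that of $z$ in both $\xi$-coordinates. We use the following result of Ledrappier and Young [12, Part II, §7]. The quantity

$$h_1=\lim_{r\to0}\liminf_{n\to\infty}-\frac1n\log\nu_z\big(V(z,n,r)\big)$$

is almost everywhere constant, and $h(\nu)\le h_1+2\chi^+$.

Put $p=\nu\{d>\delta/8\}$. We will prove that

$$h_1\le\chi^u+\max(0,-a\chi)+p\log K_0. \tag{15}$$

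Together with Pesin's formula, this gives $h(\nu)-h(\mu)\le|\chi|+p\log K_0$. The proposition then follows from $p\le64\delta^{-2}\int d^2\,d\nu$.

Fix $\varepsilon>0$. We can choose $r<\delta/16$ and a set $\Gamma$ of positive $\nu$-measure on which, uniformly for large $n$:

* $\nu_z(V(z,n,r))\le e^{-n(h_1-\varepsilon)}$;
* the time-$n$ averages of $\varphi(x)$, $\log J(x)$ and $\mathbf 1\{d>\delta/8\}$ are within $\varepsilon$ of $\chi$, $\chi^u$ and $p$.

According as $\nu\{d>\delta/4\}$ is positive or zero, we can also arrange one of the following.

(A) Every pair in $\Gamma$ is at distance greater than $\delta/4+2r$ at time $-1$.

(B) No pair in $\Gamma$ has a separated time.

Choose an atom of the partition and short arcs $\gamma,\gamma'$ in its leaf, so that the conditional measure gives positive mass to the part of $\Gamma$ in a compact subset of the interior of $\gamma\times\gamma'$. In that part of $\Gamma$, take a maximal family of points $z$ for which the sets $V_z=V(z,n,r/2)$ are disjoint. The sets $V(z,n,r)$ cover that part, so the family has at least $be^{n(h_1-\varepsilon)}$ members. Here and below $b$ denotes a positive number independent of $n$.

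For large $n$ each $V_z$ lies in $\gamma\times\gamma'$. By bounded distortion,

$$\iint_{V_z}J_n(x')\,d\xi\,d\xi'\ge be^{-n(\chi^u+\varepsilon)},\qquad e^{aS_n(x)}\ge be^{n(a\chi-\varepsilon)}\ \text{ on }V_z. \tag{16}$$

At each time $j\le n$, the distance between the components of a pair in $V_z$ differs by at most $2r$ from that for $z$.

In case (A), time $-1$ is separated for every pair in $V_z$, and at most $n(p+\varepsilon)$ of the times $0,\dots,n-1$ are separated. Cut this range into blocks by making a cut just after each separated time. By (13), the pair lies in $G(\mathbf L)$, where $\mathbf L$ lists the block lengths. It has at most $n(p+\varepsilon)+1$ entries, and $|\mathbf L|=n$. Lemma 6 and (16) give

$$be^{n(h_1-\chi^u+a\chi-3\varepsilon)}\le\sum_{k\le n(p+\varepsilon)+1}K_0^k .$$

Letting $n\to\infty$ and then $\varepsilon\to0$ proves (15).

In case (B), all pairs in the sets $V_z$ stay within $\delta/2$ up to time $n$. For each $x$, the integral of $J_n(x')$ over such $x'$ is at most $\delta$. So (16) gives $be^{n(h_1-\chi^u-2\varepsilon)}\le1$, and (15) again follows. $\square$

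*Proof of Theorem 3.* The dynamical assertions follow from Lemmas 2 and 5. Since $f$ is faithful, each self-joining of the signal comes from a measure $\nu$ as in Proposition 1, and $h(X'\mid X)=h(\nu)-h(\mu)$. By faithfulness and stationarity, $\int d^2\,d\nu$ is at most a constant times $D$. So there is $K_3=K_3(F,f)$ such that

$$h(X'\mid X)\le|\chi|+K_3D$$

for every self-joining.

Apply this to the self-joining of Lemma 1. We get $D/(8\sigma^2)\le|\chi|+K_3D$. If $\sigma^2\le1/(16K_3)$, then $2\mathcal E(\sigma)=D\le16\sigma^2|\chi|$, which is (3).

If $\chi=0$, then (3) gives $\sigma_c>0$, and positive entropy gives $\sigma_c<\infty$ by Theorem 1. If $\chi\ne0$, volume is an ergodic SRB measure without zero exponents, and Theorem 2 gives $\sigma_c=0$. $\square$

## 8. Appendix: Proof of Lemma 2

**8.1. Leaves.** By Hypothesis 1(i), $DF$ maps a fixed narrow cone about the $\xi$-axis into a cone of aperture $C/M$. It multiplies $\xi$-components in that cone by a factor in $[M/C,CM]$. The cone criterion gives the bundle $E^u$.

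Let $g:\mathbb R\to\mathbb R^2$ have its graph tangent to the cone, with derivatives of orders 2 to 5 bounded by 1. Then $h(\xi)=H^\xi(\xi,g(\xi))$ satisfies $h'\ge1/C$. So $H$ maps the graph of $g$ onto the graph of a function $G$ whose first five derivatives are bounded by $C$. The image under $F$ is the graph of

$$\xi\mapsto\operatorname{diag}(1,M^{-1})\,G(\xi/M),$$

whose first five derivatives are bounded by $C/M$. Unstable leaves are smooth, and are limits of iterates of lines parallel to the $\xi$-axis. They therefore obey the same bounds. Since $J=Mh'$, the assertions about $J$ follow.

**8.2. Separation.** Let $g,\tilde g$ be two leaves, let $G,\tilde G$ be their images under $H$, and put $w=\tilde g-g$. For $v\in\mathbb R^2$ define

$$\Phi(\xi,v)=\tilde G\big(H^\xi(y)\big)-H^\perp(y),\qquad y=(\xi,\tilde g(\xi)-v).$$

Then $\Phi(\xi,0)=0$ and $\Phi(\xi,w(\xi))=(\tilde G-G)(h(\xi))$. So the recursion in (b) holds with

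$$B(\xi)=\int_0^1\partial_v\Phi(\xi,tw(\xi))\,dt .$$

The function $\partial_v\Phi$ and its derivatives of order at most four are bounded by $C$. The first five derivatives of $w$ are $O(1/M)$. Hence $B$ and its first four derivatives are bounded by $C$. Furthermore,

$$\partial_v\Phi(\xi,0)=\partial_\perp H^\perp-\frac{(\partial_\xi H^\perp+\partial_\perp H^\perp\tilde g')\,\partial_\perp H^\xi}{\partial_\xi H^\xi+\partial_\perp H^\xi\,\tilde g'}, \tag{17}$$

evaluated at $(\xi,\tilde g(\xi))$. Replacing $\tilde g'$ by zero in this expression gives $B_H$. It follows that, at $x=(\xi,g(\xi))$,

$$B^{(j)}(\xi)=\partial_\xi^jB_H(x)+O(|w(\xi)|+1/M),\qquad0\le j\le3 .$$

The rest of (b) now follows from Hypothesis 1(i) and (ii), on taking $\varepsilon_0$ small and $Q$ large.

**8.3. The Center Multiplier.** Let $B^*(x)=(\beta^*_{ij})$ be the matrix (17) for $\tilde g=g$. It is continuous on $\mathbb T^3$, $C$-Lipschitz along leaves, and equal to $B_H+O(1/M)$. The action of $DF$ on the quotient of the tangent space by $E^u$ is $\operatorname{diag}(1,M^{-1})B^*$. By section 8.2,

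$$|B_n-B^*(F^nx)|\le C\epsilon_n,\qquad\text{where }\epsilon_n=|w_n|+|w_n'| .$$

For $B^*$, and for $B_n$ when $|w_n|\le\varepsilon_0$, the induced map on slopes is

$$r\mapsto\frac{\beta_{21}+\beta_{22}r}{M(\beta_{11}+\beta_{12}r)}.$$

It sends $\{|r|\le1/Q\}$ into $\{|r|\le C/M\}$. It is $C/M$-Lipschitz there, both in $r$ and in the matrix entries. Iterating along backward orbits gives a continuous invariant slope $r^*(x)=O(1/M)$, which is $C$-Lipschitz along leaves. Put $\varphi=\log|\beta_{11}^*+\beta_{12}^*r^*|$.

We have obtained an invariant flag $E^u\subset E^{cu}\subset T\mathbb T^3$. Its three successive multipliers are comparable to $M$, to $e^\varphi\asymp1$ and, by volume preservation, to $1/M$. These rates are separated for large $M$, so the flag comes from a dominated splitting. This completes (a) and the first part of (c).

For the last part of (c), put $\vartheta_j=|r_j-r^*(F^jx)|$. For $m\le j<n$ and large $M$,

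$$|w_{j+1}'|\le\tfrac12\epsilon_j,\qquad\vartheta_{j+1}\le\tfrac12(\vartheta_j+\epsilon_j),\qquad\Big|\log\frac{|w_{j+1}^\theta|}{|w_j^\theta|}-\varphi(F^jx)\Big|\le C(\vartheta_j+\epsilon_j).$$

The first two inequalities give $\sum(\vartheta_j+\epsilon_j)\le C+C\sum|w_j|$, with sums over $m\le j<n$. Summing the third, and using $|w_j^\theta|\le|w_j|\le2|w_j^\theta|$, proves (c). $\square$
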